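# Tight Bounds on the Number of Rounds for Fractional Packing of Matroid Bases

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider fractional packing of bases in an $n$-element matroid given by a rank oracle, and ask how many adaptive rounds of queries an approximation algorithm needs. For every fixed $\delta>0$ and all $1\le T\le n^{1/3-\delta}$, we show that the best ratio achievable by a randomized algorithm with $T$ rounds of polynomially many queries is $1+\Theta(\log n/T)$. Thus every constant factor requires $\Omega(\log n)$ rounds, and a $(1-\epsilon)$-approximation takes $\Theta(\log n/\epsilon)$ rounds for $n^{-1/3+\delta}\le\epsilon\le1/2$. The lower bound holds for transversal matroids with unit capacities. It limits the iteration count of every method that accesses the matroid by computing minimum-weight bases, including the multiplicative-weight scheme of Chekuri and Quanrud. The upper bound holds for arbitrary capacities. Both bounds concern rounds rather than running time.

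## 1 Introduction

A packing problem with exponentially many variables is usually solved through an oracle that finds its cheapest column. The multiplicative-weight update (MWU) method calls this oracle once per iteration and then adjusts the weights. Chekuri and Quanrud [5] showed how to make the iterations very cheap for several such problems. They obtain a $(1-\epsilon)$-approximate packing of spanning trees in $\tilde O(m/\epsilon^2)$ time in a graph with $m$ edges. In a matroid with $n$ elements and rank $k$, they pack bases with $\tilde O(n/\epsilon^2)$ independence queries for unit capacities and $\tilde O(nk/\epsilon^2)$ queries in general.

The factor $1/\epsilon^2$ comes from the number of iterations. Chekuri and Quanrud point to the lower bound of Klein and Young [12] for the MWU framework, and ask whether near-linear time is compatible with a $1/\epsilon$ dependence. The instances of [12] are random $0,1$ matrices, so they do not say how many iterations are needed for matroids. We determine this number up to a constant factor, when an iteration may make polynomially many oracle calls at once.

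**Packing bases.** Let $\mathcal M$ be a matroid on a ground set $\mathcal N$ of size $n$, with capacities $c_e>0$. A fractional packing assigns non-negative weights to the bases so that those containing an element $e$ have total weight at most $c_e$. Let $\mathrm{OPT}$ be the maximum total weight of a packing.

In one *round*, an algorithm submits a batch of sets and learns their ranks. It has *ratio* $\gamma$ if, on every instance and with probability at least $2/3$, it outputs a number between $\mathrm{OPT}/\gamma$ and $\mathrm{OPT}$. Our main result is the following lower bound.

THEOREM 1.1. *Fix $\delta\in(0,1/3)$ and let $\kappa=\delta/200$. For all sufficiently large $n$ and all $1\le T\le n^{1/3-\delta}$, no randomized algorithm with $T$ rounds of at most $\exp(n^\delta)$ rank queries each has ratio $1+\kappa\ln n/T$. This holds even for transversal matroids with unit capacities.*

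A minimum-weight base can be found in one round. The theorem therefore applies to the MWU algorithm for packing bases, and to any variant of it with different step sizes, potential functions or momentum. The bound is tight throughout its range.

THEOREM 1.2. *There is an absolute constant $C$ and a randomized algorithm with the following guarantee. Given a matroid on $n\ge2$ elements with arbitrary positive capacities, and an integer $1\le T\le n$, it uses at most $T$ rounds of $\mathrm{poly}(n)$ minimum-weight base computations. With probability at least $1-1/n$, it outputs an explicit packing of value at least $\mathrm{OPT}/(1+C\ln n/T)$.*

COROLLARY 1.1. *Fix $\delta\in(0,1/3)$. For $n^{-1/3+\delta}\le\epsilon\le1/2$, the number of rounds of polynomially many rank queries needed for a randomized $(1-\epsilon)$-approximation to fractional base packing is $\Theta(\log n/\epsilon)$.*

For comparison, the algorithm of [5] makes $O(n\log n/\epsilon^2)$ iterations in general and $\tilde O(n/(k\epsilon^2))$ with unit capacities, with one base per iteration. At the other end of the trade-off, Karger's sampling theorem [10] yields an $O(\log n)$-approximate value in one round. Theorem 1.1 shows that this ratio is optimal for any constant number of rounds. We are not aware of a published lower bound on the number of rounds for approximate base packing.

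**Covering by bases.** In the covering problem the matroid has no loops, and the bases containing $e$ must have total weight at least $c_e$. The goal is to minimize the total weight. For graphs this is fractional arboricity, one of the extensions proposed in [5].

THEOREM 1.3. *Fix $\delta\in(0,1/3)$. For $n^{-1/3+\delta}\le\epsilon\le1/10$, the number of rounds of polynomially many rank queries needed for a randomized $(1+\epsilon)$-approximation to fractional covering by bases is $\Theta(\log n/\epsilon)$.*

**Overview of techniques.** A matroid made of parallel pairs is the union of two disjoint bases, yet a random half of its elements misses about a quarter of the pairs. To an algorithm that does not know the pairing, the matroid looks harder to span than it is. We stack $T$ levels of this kind so that a rank query reports only the largest of their deficiencies. The apparent weakness of the first unknown level then conceals all later levels, and it also conceals a set at the bottom that may really be weak. A round uncovers at most one level. For small $\epsilon$, each level uses only a $\Theta(\epsilon)$ fraction of the remaining elements, so there is room for $\Omega(\log n/\epsilon)$ levels.

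For the upper bound we give each element a price and perturb it by exponential noise whose rate is proportional to its capacity. The expected cost of the cheapest base is then a smooth function of the prices, and its gradient obeys a maximum principle. This implies that $O(\log n)$ proximal steps give a packing that is nearly feasible in *every* coordinate. Solving one step to high accuracy by accelerated gradient descent takes $O(\log n/\epsilon)$ rounds, so solving them in sequence would lose a logarithm. We solve all of them at the same time, each working from the current approximation to its predecessor.

**Other related work.** The closest lower bound is due to Chakrabarty, Chen, and Khanna [4], who build on Balkanski and Singer [2]. They show that intersecting two nested matroids takes $\tilde\Omega(n^{1/3})$ rounds, and that minimizing a bounded submodular function within additive error $\epsilon$ takes $\tilde\Omega(1/\epsilon)$ rounds. We follow their plan of revealing one part of a random partition per round, an idea that goes back to Nemirovski [15]. Our instances consist of a single matroid, and our bound grows with $n$ when $\epsilon$ is fixed. The way we stack levels is a case of the free product of Crapo and Schmitt [6]. Lower bounds for one particular update rule, greedy tree packing, appear in [1, 7].

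On the algorithmic side, Quanrud [17] packs bases with $\tilde O(n/\epsilon)$ sequential independence queries for unit capacities, by push-relabel with $O(\log n/\epsilon)$ labels. Lemma 4.3 is a smooth analogue of that bound on labels, and its proof adapts the sampling analyses of [3, 10]. Randomized smoothing was combined with acceleration by Duchi, Bartlett, and Wainwright [8]. Lemma 5.1 is the standard analysis of accelerated descent with noisy gradients [13, 16]. Refining many time steps concurrently is a familiar idea in numerical analysis [14].

**Limitations and related problems.** Theorem 1.1 is not a lower bound on running time, and the polynomial in Theorem 1.2 is large. We do not know whether $\tilde O(1/\epsilon)$ minimum-weight bases *in total* suffice when capacities are one and $n=O(k)$.

Theorem 1.1 cannot hold for graphic matroids. A binary matroid is determined by the fundamental circuits of one base, and two rounds of rank queries reveal them. For explicit graphs with unit capacities, an almost-linear time algorithm for packing disjoint spanning trees is now known [9].

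## 2 The round model

The algorithm knows $\mathcal N$ and $c$. The queries of a round may depend on its random choices and on the answers from earlier rounds. In the lower bounds, all other computation is free. Our algorithms use polynomially many operations on real numbers, including sampling from exponential distributions.

Given weights, sort the elements as $e_1,\dots,e_n$, breaking ties by a fixed rule. The greedy base consists of those $e_i$ at which the rank of the prefix $\{e_1,\dots,e_i\}$ increases. So a minimum-weight base costs one round of $n$ rank queries [11].

Let $k\ge1$ be the rank of $\mathcal M$, and let $\mathcal P$ be the convex hull of the indicator vectors of its bases. Normalizing a packing to a probability distribution shows that
$$\mathrm{OPT}=\max\{v:\ vy\le c\text{ for some }y\in\mathcal P\}.$$
We write $x(S)=\sum_{e\in S}x_e$. We assume throughout that $n$ is sufficiently large. For bounded $n$, one round can try all orderings and list all bases.

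## 3 Hiding a weak set

In this section we prove Theorem 1.1. Let $\epsilon=\kappa\ln n/T$, which may exceed $1$, and set
$$\gamma=1+\epsilon,\qquad \lambda=\lceil3\gamma/2\rceil,\qquad \alpha=3\epsilon\,4^\lambda,\qquad d=\lceil n^{1-\delta}\rceil .$$
It may help to keep in mind the case $\epsilon\le1/3$, where $\lambda=2$ and $\alpha=48\epsilon$. Let $k_{T+1}=d$, and for $t=T,\dots,1$ let
$$\alpha_t=\alpha\,(2-t/T),\qquad q_t=\lfloor\alpha_tk_{t+1}\rfloor,\qquad k_t=k_{t+1}+q_t .$$
Since $\alpha\le96\epsilon\,8^\epsilon$, we have $1+2\alpha\le(1+192\epsilon)8^\epsilon\le e^{195\epsilon}$. Also $\lambda=O(\log n)$, so
$$\lambda k_1\le\lambda d\,e^{195\epsilon T}=\lambda d\,n^{195\kappa}\le n .$$

**The two matroids.** Fix a set $A_1$ of $\lambda k_1$ elements. The remaining elements will be loops. For $t=1,\dots,T$, draw $\lambda q_t$ elements of $A_t$ at random without replacement, and group them in order into $q_t$ *classes* of size $\lambda$. These classes form *level* $t$. Let $A_{t+1}$ be the rest of $A_t$, so that $|A_{t+1}|=\lambda k_{t+1}$.

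Finally, choose a set $W\subseteq A_{T+1}$ in one of two ways.

- In the *strong* instance, $W=A_{T+1}$.
- In the *weak* instance, $W$ is a uniformly random subset of size $\lceil\lambda d/\gamma\rceil-1$.

In both instances $|W|>d$. We define a bipartite graph between the elements and $k_1$ *slots*. Each class of level $t$ has one slot, adjacent to the elements of that class and to all of $A_{t+1}$. There are also $d$ *bottom slots*, each adjacent to exactly $W$. A set of elements is independent if it can be matched into the slots. This is a transversal matroid, and all capacities are one.

LEMMA 3.1. *Both instances have rank $k_1$, and in neither does an element belong to every base. The strong instance has $\mathrm{OPT}=\lambda$, and the weak instance has $\mathrm{OPT}<\lambda/\gamma$.*

*Proof.* One element from each class, together with any $d$ elements of $W$, fills all the slots. Any given element can be avoided by such a choice.

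In the strong instance, $A_1$ splits into $\lambda$ bases of this form, and $\mathrm{OPT}\le|A_1|/k_1=\lambda$. In the weak instance, every base contains at least $d$ elements of $W$, so $\mathrm{OPT}\le|W|/d<\lambda/\gamma$. ∎

**The rank function.** For a set $S$, let $u_t$ be the number of classes of level $t$ that are disjoint from $S$. Define the *deficiencies*
$$D_t(S)=u_t+k_{t+1}-|S\cap A_{t+1}|\quad(1\le t\le T),\qquad D_{T+1}(S)=d-|S\cap W| .$$

LEMMA 3.2. *For every $S$, we have $\operatorname{rank}(S)=k_1-\max\{0,D_1(S),\dots,D_{T+1}(S)\}$.*

*Proof.* By the deficiency form of Hall's theorem, $k_1-\operatorname{rank}(S)$ is the maximum of $|X|-|S\cap\Gamma(X)|$ over sets $X$ of slots, where $\Gamma(X)$ is the neighborhood of $X$. The empty set gives $0$. The best nonempty set of bottom slots gives $D_{T+1}(S)$.

For any other $X$, let $t$ be the first level with a slot in $X$. Then $\Gamma(X)$ is the disjoint union of $A_{t+1}$ and the classes of the level-$t$ slots in $X$. Each such slot contributes $1$ if its class misses $S$, and at most $0$ otherwise. At most $k_{t+1}$ other slots are in $X$, so the value of $X$ is at most $D_t(S)$.

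Conversely, take the slots of the $u_t$ missed classes together with all $k_{t+1}$ later slots, including the bottom ones. This set has value at least $D_t(S)$. ∎

**One level masks the next.** For $t\le T$, let
$$r_t(S)=k_1-\max\{0,D_1(S),\dots,D_t(S)\}.$$
This function depends only on levels $1,\dots,t$, and it is the same in both instances. We will show that it is the correct answer to almost any query chosen before level $t$ is known.

Set
$$\Lambda=2n^\delta,\qquad\mu=\min\{\epsilon,1\},\qquad\eta=5\sqrt{\lambda\alpha\Lambda/d},\qquad\eta'=4\sqrt{\lambda\Lambda/d}.$$
The last two quantities will bound sampling errors. For large $n$ they satisfy
$$(1+\alpha)\eta\le\frac{\mu}{100\,T}\qquad\text{and}\qquad\eta'\le\frac{\mu}{100}.\tag{3.1}$$
To check this, note that $\Lambda/d\le2n^{2\delta-1}$.

- If $\epsilon\le1$, then $\lambda\le3$, $\alpha=O(\epsilon)$ and $1/\epsilon\le T$. Both $(\eta T/\epsilon)^2$ and $(\eta'/\epsilon)^2$ are then $O(T^3n^{2\delta-1})=O(n^{-\delta})$.
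- If $\epsilon>1$, then $T$ and $\lambda$ are $O(\log n)$ and $\alpha\le n^{1/100}$, while $\Lambda/d\le2n^{-1/3}$.

LEMMA 3.3. *Fix $t\le T$, an outcome of levels $1,\dots,t-1$, and a set $S$. In either instance, $\operatorname{rank}(S)=r_t(S)$ with probability at least $1-6Te^{-\Lambda}$ over the remaining choices.*

*Proof.* Let $z_j=|S\cap A_j|/k_j\in[0,\lambda]$ and $\psi(z)=(1-z/\lambda)^\lambda$. The function $\psi$ is decreasing and $1$-Lipschitz on $[0,\lambda]$.

We use the following concentration bound. Consider a function of an ordered sample of $s$ elements drawn without replacement, and suppose that exchanging the roles of two elements changes its value by at most $2$. Its Doob martingale has differences at most $2$. By Azuma's inequality, the function is within $\sqrt{8s\Lambda}$ of its mean except with probability $2e^{-\Lambda}$.

Condition on the levels before $j$, where $t\le j\le T$. The mean of $|S\cap A_{j+1}|$ is $z_jk_{j+1}$. By comparison with sampling with replacement, a class misses $S$ with probability within $\lambda^2/|A_j|=\lambda/k_j$ of $\psi(z_j)$. So the mean of $u_j$ is within $\lambda+1$ of $\alpha_jk_{j+1}\psi(z_j)$.

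Apply the concentration bound to both quantities, with $s=\lambda q_j\le2\lambda\alpha k_{j+1}$. We have $\sqrt{8s\Lambda}/k_{j+1}\le4\eta/5$. We also have $(\lambda+1)/d\le\eta/5$, because $\alpha d\ge4\lambda$. Hence, except with probability $4e^{-\Lambda}$,
$$|z_{j+1}-z_j|\le\eta\qquad\text{and}\qquad\Big|\frac{u_j}{k_{j+1}}-\alpha_j\psi(z_j)\Big|\le\eta .\tag{3.2}$$
In the weak instance, given all levels, $|S\cap W|$ has mean $z_{T+1}|W|/\lambda\ge z_{T+1}d/\gamma-1$. Hence, except with probability $2e^{-\Lambda}$,
$$D_{T+1}/d\le1-z_{T+1}/\gamma+\eta' .\tag{3.3}$$

Assume that all of these estimates hold. We claim that $D_{j+1}\le\max\{0,D_j\}$ for $t\le j\le T$. By Lemma 3.2, this proves the lemma.

Fix $j$, suppose that $D_{j+1}>0$, and write $z=z_{j+1}$. By (3.2),
$$D_j/k_{j+1}\ \ge\ \alpha_j\psi(z)+1-z-(1+2\alpha)\eta .\tag{3.4}$$

First suppose that $j<T$. Applying (3.2) to level $j+1$ gives
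$$0<D_{j+1}/k_{j+2}\ \le\ \alpha_{j+1}\psi(z)+1-z+2\eta .\tag{3.5}$$
If $z\le3\lambda/4$, then $\alpha\psi(z)\ge\alpha4^{-\lambda}=3\epsilon$. Otherwise $z>3/2$, and (3.5) gives $2\alpha\psi(z)>1/2-2\eta$. In both cases $\alpha\psi(z)\ge\mu/5$. Since $\alpha_j-\alpha_{j+1}=\alpha/T$, inequalities (3.1), (3.4) and (3.5) give
$$\frac{D_j}{k_{j+1}}-\frac{D_{j+1}}{k_{j+2}}\ \ge\ \frac{\mu}{5T}-(3+2\alpha)\eta\ >\ 0 .$$
As $k_{j+1}\ge k_{j+2}$, we conclude that $D_j\ge D_{j+1}$.

Now suppose that $j=T$. In the strong instance, $D_T=u_T+D_{T+1}\ge D_{T+1}$. In the weak instance, (3.3) and $D_{T+1}>0$ imply $z\le1.01\gamma\le3\lambda/4$, so $\alpha\psi(z)\ge3\epsilon$. By (3.3) and (3.4),
$$\frac{D_T-D_{T+1}}d\ \ge\ 3\epsilon-\frac{z\epsilon}{\gamma}-(1+2\alpha)\eta-\eta'\ \ge\ (3-1.01-0.03)\,\epsilon\ >\ 0 .$$
This proves the claim. ∎

**Completing the lower bound.** It remains to account for adaptivity.

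LEMMA 3.4. *For any algorithm with $T$ rounds of at most $\exp(n^\delta)$ rank queries each, the output distributions on the random strong and weak instances have total variation distance $o(1)$.*

*Proof.* Fix the random choices of the algorithm. Consider a simulated run in which the queries of round $t$ are answered by $r_t$. This run does not depend on $W$, and its queries in round $t$ depend only on levels $1,\dots,t-1$.

By Lemma 3.3 and a union bound, in either instance all simulated answers are correct except with probability $6T^2\exp(n^\delta-\Lambda)=o(1)$. When they are all correct, the real run coincides with the simulated one. ∎

By Lemma 3.1, an algorithm with ratio $\gamma$ must output at least $\lambda/\gamma$ on the strong instance, and less than $\lambda/\gamma$ on the weak instance, each with probability at least $2/3$. This contradicts Lemma 3.4 and proves Theorem 1.1.

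## 4 Packing bases with perturbed prices

We turn to Theorem 1.2. A *target* is a vector $x\in[n^{-3},1]^{\mathcal N}$. It is *feasible* if $y^*\le x$ for some $y^*\in\mathcal P$. Given a target and a distribution over bases $B$, the *load* of an element $e$ is $\Pr[e\in B]/x_e$.

LEMMA 4.1. *Let $1\le\beta\le n$. Suppose that a $T$-round algorithm outputs a distribution over bases for every target, and that for feasible targets all loads are at most $\beta$ with probability at least $1-1/n$. Then polynomially many parallel copies of it yield, with probability at least $1-1/n$, a packing of value at least $\mathrm{OPT}/(\beta(1+3/n))$.*

*Proof.* Let $c^*$ be the maximum, over all bases, of the smallest capacity in the base. Then $c^*\le\mathrm{OPT}\le nc^*$. Try in parallel all values $\tau=c_e(1+1/n)^j$ with $e\in\mathcal N$ and integer $0\le j\le\log_{1+1/n}n$. One of them satisfies $\mathrm{OPT}/(1+1/n)\le\tau\le\mathrm{OPT}$.

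For each $\tau$, run the algorithm on the target $x_e=\min\{1,\max\{c_e/\tau,\,n^{-3}\}\}$. Discard every base that contains an element with $c_e/\tau<n^{-3}$, and scale what remains to fit the capacities. Return the best packing found.

For the correct $\tau$ the target is feasible, and the discarded bases have total probability at most $\beta/n^2\le1/n$. The remaining bases can be scaled by $\tau/\beta$, which gives value at least $(1-1/n)\tau/\beta$. ∎

**Perturbed prices.** Fix a target $x$. We use the inner product $\langle a,b\rangle_x=\sum_ex_ea_eb_e$ and its norm $\|\cdot\|$. Note that $\|a\|_\infty\le n^{3/2}\|a\|$.

Let the $\xi_e$ be independent exponential variables with rates $x_e$. Given prices $\theta\in\mathbb R^{\mathcal N}$, element $e$ has *cost* $\theta_e+\xi_e$. Let $B(\theta)$ be the cheapest base, which is almost surely unique, and let $G(\theta)$ be its expected cost. Define the load vector $\phi(\theta)$ by
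$$\phi_e(\theta)=\Pr[e\in B(\theta)]/x_e .$$

LEMMA 4.2. *(a) For every real $a$, we have $\phi(\theta+a\mathbb 1)=\phi(\theta)$.*

*(b) The load $\phi_e$ is nondecreasing in $\theta_f$ for $f\ne e$. It is nonincreasing and $1$-Lipschitz in $\theta_e$.*

*(c) The function $G$ is concave, its gradient with respect to $\langle\cdot,\cdot\rangle_x$ is $\phi$, and $\|\phi(\theta)-\phi(\theta')\|\le2\|\theta-\theta'\|$.*

*Proof.* (a) All bases have the same size.

(b) Condition on the costs of the elements other than $e$. Let $b$ be the least value such that those of cost at most $b$ span $e$, with $b=-\infty$ for a loop and $b=+\infty$ for a coloop. Almost surely, the greedy algorithm takes $e$ exactly when its cost is below $b$. This has probability $1-\exp(-x_e\max\{b-\theta_e,0\})$. The expression is nondecreasing in $b$, and it is nonincreasing and $x_e$-Lipschitz in $\theta_e$. Finally, $b$ is nondecreasing in the other costs.

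(c) The function $G$ is an average of minima of affine functions. Hence it is concave, and $\phi(\theta)$ is a supergradient at $\theta$. Parts (a) and (b) imply $\|\phi(\theta)-\phi(\theta')\|_\infty\le2\|\theta-\theta'\|_\infty$. So $\phi$ is continuous and is the gradient of $G$.

Parts (a) and (b) survive convolution with a smooth bump function, so for the last inequality we may assume that $G$ is smooth. Let $K$ be the negative of its ordinary Hessian. By (a), the rows of $K$ sum to zero. By (b), its off-diagonal entries are non-positive and $K_{ee}\le x_e$. Therefore
$$0\le v^{\mathsf T}Kv=\sum_{\{e,f\}}|K_{ef}|(v_e-v_f)^2\le2\sum_eK_{ee}v_e^2\le2\|v\|^2 ,$$
and the gradient is $2$-Lipschitz. ∎

**Reference prices.** The next lemma shows that prices in a short interval can balance the loads. The algorithm never computes these prices. We use them only as an upper barrier for the prices that it does compute.

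LEMMA 4.3. *If $x$ is feasible and $0<\epsilon\le1$, then there is a vector $\pi\in[0,\,8\ln n/\epsilon]^{\mathcal N}$ with $\phi(\pi)\le(1+\epsilon)\mathbb 1$.*

*Proof.* Let $y^*\in\mathcal P$ satisfy $y^*\le x$. For $\theta\ge0$,
$$G(\theta)\le\sum_ey^*_e(\theta_e+1/x_e)\le\langle\mathbb 1,\theta\rangle_x+n .$$
So $(1+\epsilon)\langle\mathbb 1,\theta\rangle_x-G(\theta)$ attains its minimum over $\theta\ge0$ at some $\pi$. By optimality, $\phi_e(\pi)\le1+\epsilon$, with equality whenever $\pi_e>0$.

For $a\ge0$, define
$$Z_a=\{e:\pi_e>a\},\qquad S_a=\{e:\pi_e+\xi_e\le a\},\qquad\rho(a)=\mathbb E[k-\operatorname{rank}(S_a)] .$$
The base $B(\pi)$ has exactly $k-\operatorname{rank}(S_a)$ elements outside $S_a$, and $Z_a$ is disjoint from $S_a$. Thus
$$(1+\epsilon)\,x(Z_a)=\mathbb E\,|B(\pi)\cap Z_a|\le\rho(a).\tag{4.1}$$

As $a$ grows, each element $e\notin Z_a\cup S_a$ enters $S_a$ at rate $x_e$. It raises the rank unless it is already spanned. Every set $S$ satisfies
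$$x(\mathcal N\setminus\operatorname{span}S)\ge y^*(\mathcal N\setminus\operatorname{span}S)\ge k-\operatorname{rank}(S).$$
The function $\rho$ is continuous, and at all but finitely many $a$ we obtain
$$\rho'(a)=-\mathbb E\,x\big(\mathcal N\setminus(Z_a\cup\operatorname{span}S_a)\big)\le-\rho(a)+x(Z_a)\le-\tfrac\epsilon2\,\rho(a).$$
Hence $\rho(a)\le ne^{-\epsilon a/2}$. If $Z_a\ne\emptyset$, then (4.1) gives $\rho(a)\ge n^{-3}$, and so $a\le8\ln n/\epsilon$. ∎

**Estimating the loads.** The subroutine `sample-loads` uses one round. We have not tried to optimize the sample size.

```
sample-loads(θ)
  s ← n^24
  for j = 1,...,s in parallel
    draw fresh noise ξ
    B_j ← the cheapest base for the costs θ + ξ
  return the vector with entries |{j : e ∈ B_j}| / (s·x_e)
```

Its output $\hat\phi$ is the load vector of the uniform distribution on the sampled bases. It has mean $\phi(\theta)$, and
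$$\mathbb E\|\hat\phi-\phi(\theta)\|^2\le\sum_e\frac1{sx_e}\le n^{-20}.\tag{4.2}$$

**Few rounds.** When $T=O(\log n)$, it is enough to raise each price by its load.

LEMMA 4.4. *For $T\le n$ and a feasible target, $T$ rounds suffice to obtain loads at most $3+8\ln n/T$ with probability at least $1-1/n$.*

*Proof.* Let $\theta^0=0$ and $\theta^t=\theta^{t-1}+\texttt{sample-loads}(\theta^{t-1})$. Output the uniform distribution on all sampled bases. Its load vector is $\theta^T/T$.

By (4.2) and Markov's inequality, with probability at least $1-1/n$ every estimate is within $1$ of its mean in every coordinate. By Lemma 4.2, the map $\theta\mapsto\theta+\phi(\theta)$ preserves the coordinatewise order and commutes with adding multiples of $\mathbb 1$. Take $\pi$ from Lemma 4.3 with $\epsilon=1$. Induction gives $\theta^t\le\pi+3t\mathbb 1$. ∎

**Many rounds.** For higher accuracy we need much longer steps, and we define them implicitly. Let $1/n\le\epsilon\le1$, and set $h=1/\epsilon^2$ and $R=\lceil\ln n\rceil$. Define
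$$\operatorname{prox}(p)=\arg\min_\theta\ \tfrac12\|\theta-p\|^2-hG(\theta).$$
This is the proximal map of a convex function, so it is $1$-Lipschitz.

From now on, let $\theta^0=0$ and $\theta^i=\operatorname{prox}(\theta^{i-1})$ for $1\le i\le R$. The optimality condition is $\theta^i=\theta^{i-1}+h\phi(\theta^i)$. The average load vector is therefore
$$\bar\phi:=\frac1R\sum_{i=1}^R\phi(\theta^i)=\frac{\theta^R}{hR}.$$

LEMMA 4.5. *If $x$ is feasible, then $\bar\phi\le(1+9\epsilon)\mathbb 1$.*

*Proof.* Take $\pi$ from Lemma 4.3, and let $\Delta_i=\max_e(\theta^i_e-\pi_e)$. Then $\Delta_0\le0$.

For $i\ge1$, let $e$ attain the maximum in $\Delta_i$. We have $\theta^i\le\pi+\Delta_i\mathbb 1$, with equality in coordinate $e$. Lemma 4.2 gives
$$\phi_e(\theta^i)\le\phi_e(\pi+\Delta_i\mathbb 1)=\phi_e(\pi)\le1+\epsilon .$$
The optimality condition in coordinate $e$ now gives $\Delta_i\le\Delta_{i-1}+h(1+\epsilon)$. Every coordinate of $\theta^R$ is thus at most $hR(1+\epsilon)+8\ln n/\epsilon\le hR(1+9\epsilon)$. ∎

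The next theorem, proved in Section 5, says that these loads can be realized quickly.

THEOREM 4.1. *There is an absolute constant $C_0\ge1$ such that, for every target and every $1/n\le\epsilon\le1$, the algorithm* `pipelined-bases` *uses at most $C_0\ln n/\epsilon$ rounds of $\mathrm{poly}(n)$ minimum-weight base computations. With probability at least $1-1/n$, it outputs a distribution over bases whose load vector is within $1/n$ of $\bar\phi$ in every coordinate.*

**Combining the two cases.** If $T<C_0\ln n$, use Lemma 4.4. Otherwise use Theorem 4.1 and Lemma 4.5 with $\epsilon=C_0\ln n/T$. In both cases the loads for a feasible target are at most $1+O(\log n/T)$. Since $T\le n$, Lemma 4.1 gives Theorem 1.2.

For Corollary 1.1, the upper bound is Theorem 1.2 with $T=\lceil C\ln n/\epsilon\rceil$. For the lower bound, note that a $(1-\epsilon)$-approximation has ratio at most $1+2\epsilon$. Apply Theorem 1.1 with $\delta/2$ in place of $\delta$ and $T=\lfloor\kappa\ln n/(2\epsilon)\rfloor$.

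## 5 Pipelined proximal steps

In this section we prove Theorem 4.1. Set
$$L=1+2h,\qquad m=\lceil20\sqrt L\rceil\le36/\epsilon,\qquad J=\lceil14\log_2n\rceil .$$
The subroutine `approx-prox` spends $m$ rounds improving an estimate $u_0$ of $\operatorname{prox}(p)$. The main algorithm keeps an estimate $w[i,j]$ of each $\theta^i$, and it improves all of them in each phase $j$.

```
approx-prox(p, u_0)
  z_0 ← u_0,  A_0 ← 0
  for t = 1,...,m
    a_t ← t/(2L),  A_t ← A_{t-1} + a_t
    v_t ← (A_{t-1}·u_{t-1} + a_t·z_{t-1}) / A_t
    z_t ← z_{t-1} − a_t·(v_t − p − h·sample-loads(v_t))
    u_t ← (A_{t-1}·u_{t-1} + a_t·z_t) / A_t
  return u_m

pipelined-bases(x, ε)
  w[i,0] ← 0 for all i,  w[0,j] ← 0 for all j
  for j = 1,...,J
    for i = 1,...,R in parallel
      w[i,j] ← approx-prox(w[i-1,j-1], w[i,j-1])
  for i = 1,...,R in parallel
    call sample-loads(w[i,J])
  return the uniform distribution on the bases of the last round
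```

The number of rounds is $Jm+1=O(\log n/\epsilon)$. The first lemma shows that one call to `approx-prox` reduces the error by a constant factor, up to negligible noise.

LEMMA 5.1. *For fixed $p$ and $u_0$, let $u^*=\operatorname{prox}(p)$. The output of* `approx-prox` *satisfies*
$$\mathbb E\|u_m-u^*\|^2\le\tfrac1{100}\|u_0-u^*\|^2+n^{-16}.$$

*Proof.* Let $H(\theta)=\frac12\|\theta-p\|^2-hG(\theta)$. By Lemma 4.2, $H$ is $1$-strongly convex and has an $L$-Lipschitz gradient. Step $t$ uses an unbiased estimate $\hat g$ of $g=\nabla H(v_t)$. By (4.2), its variance is at most $\sigma^2=h^2n^{-20}$.

We have $A_t=t(t+1)/(4L)$, so $a_t^2/A_t\le1/L$. Moreover $u_t=v_t-(a_t^2/A_t)\hat g$. Conditioned on the earlier steps, smoothness gives
$$A_t\,\mathbb EH(u_t)\le A_tH(v_t)-\tfrac12a_t^2\|g\|^2+\tfrac12a_t^2\sigma^2 .$$
Convexity and the definition of $v_t$ give
$$A_tH(v_t)\le A_{t-1}H(u_{t-1})+a_tH(u^*)+a_t\langle g,z_{t-1}-u^*\rangle_x .$$
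Expanding $z_t=z_{t-1}-a_t\hat g$ gives
$$\tfrac12\mathbb E\|z_t-u^*\|^2\le\tfrac12\|z_{t-1}-u^*\|^2-a_t\langle g,z_{t-1}-u^*\rangle_x+\tfrac12a_t^2(\|g\|^2+\sigma^2).$$

Adding the three inequalities shows that the potential
$$A_t\big(H(u_t)-H(u^*)\big)+\tfrac12\|z_t-u^*\|^2$$
increases in expectation by at most $a_t^2\sigma^2\le A_m\sigma^2/L$ per step. By strong convexity,
$$\mathbb E\|u_m-u^*\|^2\le\frac{\|u_0-u^*\|^2}{A_m}+\frac{2m\sigma^2}L .$$
Finally, $A_m\ge100$ and $2m\sigma^2/L\le mhn^{-20}\le36n^{-17}\le n^{-16}$. ∎

In the main algorithm, each solver aims at a point that moves as its predecessor improves. The second lemma shows that the errors still decay at a constant rate per phase, after a delay proportional to $R$.

LEMMA 5.2. *Let $E_{i,j}=(\mathbb E\|w[i,j]-\theta^i\|^2)^{1/2}$. Then $E_{i,J}\le3n^{-6}$ for all $i\le R$.*

*Proof.* All distances in this proof are root-mean-square distances, which satisfy the triangle inequality.

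Let $u^*=\operatorname{prox}(w[i-1,j-1])$. Since $\operatorname{prox}$ is $1$-Lipschitz, $u^*$ is within $E_{i-1,j-1}$ of $\theta^i$. It is therefore within $E_{i,j-1}+E_{i-1,j-1}$ of the starting point $w[i,j-1]$. Applying Lemma 5.1 conditionally on the earlier phases, we get
$$E_{i,j}\le\tfrac1{10}\big(E_{i,j-1}+E_{i-1,j-1}\big)+n^{-8}+E_{i-1,j-1}.$$

Let $M_j=\max_i4^{-i}E_{i,j}$. Since $E_{0,j}=0$, the recurrence gives
$$M_j\le\big(\tfrac1{10}+\tfrac{11}{40}\big)M_{j-1}+n^{-8}\le\tfrac12M_{j-1}+n^{-8}.$$
Every load lies in $[0,n^3]$, so $M_0\le\max_i\|\theta^i\|\le\sqrt n\,Rhn^3\le n^6$. Thus $M_J\le3n^{-8}$. The lemma follows because $4^R\le n^2$. ∎

By Lemma 4.2(c) and (4.2), the final estimate for index $i$ is within root-mean-square distance $6n^{-6}+n^{-10}\le7n^{-6}$ of $\phi(\theta^i)$. The output load vector is the average of these estimates, so it is within the same distance of $\bar\phi$. By Markov's inequality, its error has norm at most $n^{-5/2}$ except with probability $49n^{-7}\le1/n$. In that case every coordinate has error at most $1/n$. This proves Theorem 4.1.

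## 6 Covering by bases

We now prove Theorem 1.3. The optimum of the covering problem is
$$\mathrm{COV}=\min\{v:\ vy\ge c\text{ for some }y\in\mathcal P\}.$$

**The lower bound.** Use the instances of Section 3 with $\delta/2$ in place of $\delta$ and $T=\lfloor\kappa\ln n/\epsilon\rfloor$. Their gap parameter $\epsilon'=\kappa\ln n/T$ lies in $[\epsilon,2\epsilon]$, so $\lambda=2$.

Pass to the dual matroids, which have no loops by Lemma 3.1. Since the total rank $k_1$ is known, a rank query to the dual amounts to one rank query to the original matroid. Complementing bases shows that, for $c=\mathbb 1$, the dual has $\mathrm{COV}=\mathrm{OPT}/(\mathrm{OPT}-1)$. This equals $2$ for the strong instance and exceeds $2/(1-\epsilon')>2(1+\epsilon)$ for the weak instance. By Lemma 3.4, $T$ rounds do not give a $(1+\epsilon)$-approximation.

**The upper bound.** We use `pipelined-bases` unchanged, with a lower barrier in place of the upper one.

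LEMMA 6.1. *Suppose that the target satisfies $x\le y^*$ for some $y^*\in\mathcal P$, and that $1/n\le\epsilon<1$. Then $\bar\phi\ge(1-9\epsilon)\mathbb 1$.*

*Proof.* For $\theta\le0$ we have $G(\theta)\le\langle\mathbb 1,\theta\rangle_x+\sum_e1/x_e$. So $(1-\epsilon)\langle\mathbb 1,\theta\rangle_x-G(\theta)$ has a minimizer $\pi$ over $\theta\le0$. It satisfies $\phi_e(\pi)\ge1-\epsilon$, with equality whenever $\pi_e<0$.

For $\min_e\pi_e\le a<0$, define
$$Y_a=\{e:\pi_e\le a\},\qquad S_a=\{e:\pi_e+\xi_e\le a\},\qquad\rho(a)=\mathbb E\operatorname{rank}(S_a).$$
Since $S_a\subseteq Y_a$, we have $\rho(a)\le\mathbb E|B(\pi)\cap Y_a|=(1-\epsilon)x(Y_a)$. Every set $S$ has $x(\operatorname{span}S)\le y^*(\operatorname{span}S)\le\operatorname{rank}(S)$. Thus, at all but finitely many $a$,
$$\rho'(a)=\mathbb E\,x(Y_a\setminus\operatorname{span}S_a)\ge x(Y_a)-\rho(a)\ge\epsilon\,x(Y_a)\ge\epsilon\max\{\rho(a),n^{-3}\}.$$
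Since $0\le\rho\le n$, the range of $a$ has length at most $(1+4\ln n)/\epsilon$. In particular, $\pi_e\ge-8\ln n/\epsilon$ for every $e$.

Let $\Delta_i=\min_e(\theta^i_e-\pi_e)$, so that $\Delta_0\ge0$. At a coordinate $e$ attaining this minimum, Lemma 4.2 gives $\phi_e(\theta^i)\ge\phi_e(\pi)\ge1-\epsilon$. Hence $\Delta_i\ge\Delta_{i-1}+h(1-\epsilon)$, and every coordinate of $\theta^R$ is at least $hR(1-9\epsilon)$. ∎

We have $\max_ec_e\le\mathrm{COV}\le n\max_ec_e$. Among polynomially many guesses tried in parallel, one value $\tau$ therefore lies between $\mathrm{COV}$ and $(1+1/n)\mathrm{COV}$. For each guess, use the target
$$x_e=(1-1/n)\min\{1,c_e/\tau\}+n^{-2}.$$

For the correct guess, this target satisfies the hypothesis of Lemma 6.1. To see this, take a normalized optimal cover with weight $1-1/n$, and for each element add one base containing it with weight $n^{-2}$.

Run `pipelined-bases` with parameter $\epsilon/40$. With probability at least $1-1/n$, all loads for the correct guess are at least $1-\epsilon/4$. Scaling that distribution by $\tau/((1-\epsilon/4)(1-1/n))$ gives a cover of weight at most $(1+\epsilon)\mathrm{COV}$. The algorithm returns the lightest cover obtained by scaling any of its output distributions. It uses $O(\log n/\epsilon)$ rounds, which proves Theorem 1.3.
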